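\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\M}{\langle M\rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{Graph-Based Feedback Stabilization of Switched Linear Systems:\\
A Direct Proof by Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Della Rossa, Alves Lima, Jungers and Jungers showed that strict quadratic Lyapunov inequalities along the edges of a finite complete labeled graph yield an exponentially stabilizing feedback for a discrete-time switched linear system under arbitrary switching. They also showed that these conditions are equivalent to linear matrix inequalities (LMIs). We derive both facts from one observation: after a change of coordinates at each node, either condition says that every edge carries a matrix of norm less than one. Exponential decay then follows in one line, with explicit constants. The proof uses no Lyapunov stability theorem and no homogeneity. It covers the robust and mode-dependent cases alike, allows any rule for breaking ties in the feedback, and does not need a deterministic graph. As a complement, we show that this feedback can destabilize the associated polytopic linear parameter-varying system, and that the robust LMIs yield another feedback which stabilizes it.
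\end{abstract}

\section{Introduction}
The object of this note is the system
\begin{equation}\label{eq:sys}
x(k+1)=A_{\sigma(k)}x(k)+B_{\sigma(k)}u(k),\qquad k\in\N,
\end{equation}
with $A_i\in\R^{n\times n}$ and $B_i\in\R^{n\times m}$ for $i\in\M:=\{1,\dots,M\}$. The signal $\sigma:\N\to\M$ is arbitrary, and a state feedback must make the origin exponentially stable whatever $\sigma$ is. The controller may be:
\begin{itemize}
\item \emph{robust}, $u(k)=\Phi(x(k))$, when it has no information on $\sigma$;
\item \emph{mode-dependent}, $u(k)=\Phi_{\sigma(k)}(x(k))$, when it reads the present mode.
\end{itemize}
Both problems have been characterized through polyhedral Lyapunov functions, at the price of bilinear conditions \citep{BMS07}. Convex conditions are available for controllers that record past modes \citep{Lee06,LK09}.

\citet{DAJJ23} obtained convex conditions for controllers without memory. They attach a quadratic form and a gain to each node of a complete labeled graph, impose a strict Lyapunov inequality on each edge, and apply at the state $x$ the gain of a node whose form is smallest at $x$. Their main result states that this \emph{argmin feedback} is exponentially stabilizing, and that the edge inequalities are equivalent to linear matrix inequalities (LMIs). It consists of their Proposition~3 and Lemma~1 in the robust case, and of their Proposition~4 and Lemma~2 in the mode-dependent case.\footnote{All statement numbers and comments refer to the arXiv version of June 2023. We have not compared it with the journal text.} The proof shows that the minimum of the forms decreases strictly, takes it as a Lyapunov function for the closed loop, and invokes homogeneity to reach exponential stability. The LMIs come from a separate computation with Schur complements.

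The use of a minimum of quadratic forms on a complete graph goes back to the stability analysis of \citet{AJPR14} and \citet{PAAJ19}. Among later works, \citet{NABJ26} apply the same device to cost bounds. \citet{ADG25} prove a converse theorem, and quote the two propositions above for selection rules that are homogeneous of degree zero. They refer to the original proofs, and remark without proof that the square root of the minimum is an exponential Lyapunov function. That remark is the closest antecedent of this note.

We give a direct proof built on a single number. Choose coordinates at each node in which its form is the squared Euclidean norm. Each edge then carries a matrix $T_e$, and we set $\rho=\max_e\|T_e\|$. The Lyapunov inequalities say that $\rho<1$, the LMIs say the same, and the normalized state shrinks by a factor of at most $\rho$ at each step. In the terminology of \citet{PEDJ16}, $\rho$ is the value of a quadratic multinorm.

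The original proof is already short, and we keep its comparison between the minimizing node and a successor node. The simplification is that nothing else is needed: the appeals to Lyapunov theory and to homogeneity disappear, and the LMI equivalence follows from the same change of coordinates. Two hypotheses disappear as well, namely the regularity of the selection rule and the determinism of the graph.

Section~\ref{sec:prel} fixes the definitions. The main proof is in Subsection~\ref{sec:main}. The remainder of Section~\ref{sec:robust}, on which that proof does not depend, concerns piecewise linearity and linear parameter-varying (LPV) systems, and corrects a remark of \citet{DAJJ23}. Section~\ref{sec:md} treats the mode-dependent case and Section~\ref{sec:concl} concludes.

\medskip
\noindent\textbf{Notation:} $\N=\{0,1,2,\dots\}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm, so that $\|T\|^2$ is the largest eigenvalue of $T^\top T$. The sets $\bS^{n\times n}$ and $\bS_+^{n\times n}$ consist of the symmetric and of the symmetric positive definite matrices. The symbol $\star$ marks a block determined by symmetry, and $\co$ is the convex hull.

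\section{Preliminaries}\label{sec:prel}
This section contains definitions only.

\subsection{Stabilization Notions}
Besides \eqref{eq:sys}, we will meet the polytopic LPV system
\begin{equation}\label{eq:lpv}
x(k+1)=\sum_{i\in\M}w_i(k)\bigl(A_ix(k)+B_iu(k)\bigr),\qquad w_i(k)\ge0,\quad\sum_{i\in\M}w_i(k)=1.
\end{equation}

\begin{defn}[Exponential Stabilization]
A feedback \emph{exponentially stabilizes} \eqref{eq:sys}, with \emph{rate} $\lambda\in[0,1)$, if there is $C>0$ such that every closed-loop solution, for every $\sigma$, satisfies $|x(k)|\le C\lambda^k|x(0)|$ for all $k\in\N$ (with $0^0=1$). The same definition applies to \eqref{eq:lpv}, with $w$ in place of $\sigma$.
\end{defn}

The next notion is the one adopted by \citet{DAJJ23}.

\begin{defn}[Piecewise Linear Maps]\label{def:pwl}
A map $\Phi$ on $\R^n$ is \emph{piecewise linear} if $\Phi(tx)=t\Phi(x)$ for all $t\ge0$ and all $x$, and $\R^n$ is covered by finitely many closed convex cones with pairwise disjoint interiors, such that $\Phi$ agrees with a linear map on each of these interiors.
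\end{defn}

\subsection{Labeled Graphs}
A \emph{graph} $\cG=(S,E)$ on $\M$ has a finite nonempty set $S$ of nodes and a set $E\subset S\times S\times\M$ of edges. The edge $(a,b,i)$ goes from $a$ to $b$ and has label $i$.

\begin{defn}[Complete and Deterministic Graphs]
The graph is \emph{complete} if each node has at least one outgoing edge with each label. It is \emph{deterministic} if each node has at most one outgoing edge with each label.
\end{defn}

For instance, the \emph{De Bruijn graph} $\cH^l(M)$ has node set $\M^l$ and, for each $h\in\M$, an edge labeled $h$ from $(i_1,\dots,i_l)$ to $(h,i_1,\dots,i_{l-1})$. For $l=0$ it is one node with $M$ loops. All these graphs are complete.

\section{Robust Feedback via Edge Contractions}\label{sec:robust}
We first prove the stabilization result and its LMI form. A complement on LPV systems and three examples follow.

\subsection{The Argmin Feedback}\label{sec:main}

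\begin{prop}\label{prop:robust}
Let $\cG=(S,E)$ be a complete graph on $\M$, and let $P_s\in\bS_+^{n\times n}$ and $K_s\in\R^{m\times n}$, $s\in S$, satisfy
\begin{equation}\label{eq:lyap}
(A_i+B_iK_a)^\top P_b(A_i+B_iK_a)\prec P_a,\qquad\forall\,(a,b,i)\in E.
\end{equation}
Let $\gamma:\R^n\to S$ be any function such that
\begin{equation}\label{eq:argmin}
\gamma(x)\in\argmin_{s\in S}\,x^\top P_sx,\qquad\forall\,x\in\R^n.
\end{equation}
Then $\Phi(x)=K_{\gamma(x)}x$ exponentially stabilizes \eqref{eq:sys}.
\end{prop}

\begin{proof}
Write $F_{a,i}=A_i+B_iK_a$. For $s\in S$ and $e=(a,b,i)\in E$ put
\begin{equation}\label{eq:T}
R_s=P_s^{1/2},\qquad T_e=R_bF_{a,i}R_a^{-1},\qquad\rho=\max_{e\in E}\|T_e\|.
\end{equation}
Since $P_a-F_{a,i}^\top P_bF_{a,i}=R_a(I-T_e^\top T_e)R_a$, the edge inequalities say exactly that $\rho<1$.

Along a closed-loop solution let $z(k)=R_{\gamma(x(k))}x(k)$. By \eqref{eq:argmin}, this is a shortest vector among the $R_sx(k)$, $s\in S$. By completeness there is an edge $e=(a,b,i)$ with $a=\gamma(x(k))$ and $i=\sigma(k)$. As $x(k+1)=F_{a,i}x(k)$, we get
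\begin{equation}\label{eq:key}
|z(k+1)|\le|R_bx(k+1)|=|T_ez(k)|\le\rho\,|z(k)|.
\end{equation}
Hence $|x(k)|\le C\rho^k|x(0)|$, with $C=\max_s\|R_s^{-1}\|\cdot\max_s\|R_s\|$.
\end{proof}

The LMIs are a second way of writing $\rho<1$.

\begin{lemma}\label{lem:lmi}
For a complete graph, the substitution $\bar P_s=P_s^{-1}$, $\bar K_s=K_sP_s^{-1}$ is a bijection from the solutions of \eqref{eq:lyap} with $P_s\in\bS_+^{n\times n}$ onto the solutions, with $\bar P_s\in\bS^{n\times n}$, of
\begin{equation}\label{eq:lmi}
\begin{bmatrix}\bar P_b&A_i\bar P_a+B_i\bar K_a\\ \star&\bar P_a\end{bmatrix}\succ0,\qquad\forall\,(a,b,i)\in E.
\end{equation}
\end{lemma}

\begin{proof}
Every node has an outgoing edge, so \eqref{eq:lmi} forces $\bar P_s\succ0$ for all $s$, and the substitution can be inverted. With the notation \eqref{eq:T}, the quadratic form of the matrix in \eqref{eq:lmi} takes at the vector $(R_by,R_az)$ the value
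\[
|y|^2+2y^\top T_ez+|z|^2=|y+T_ez|^2+|z|^2-|T_ez|^2 .
\]
This is positive for all $(y,z)\ne0$ if and only if $\|T_e\|<1$ (for necessity, take $y=-T_ez$). So \eqref{eq:lmi}, like \eqref{eq:lyap}, is equivalent to $\rho<1$.
\end{proof}

The substitution is the usual one in state-feedback design \citep{BPG89}, and the description of contractions by positive block matrices is classical \citep[Section~1.3]{Bha07}.

\begin{cor}[LMI Design, Robust Case]\label{cor:robust}
Suppose that \eqref{eq:lmi} holds on a complete graph, for example on $\cH^l(M)$. Set $P_s=\bar P_s^{-1}$ and $K_s=\bar K_s\bar P_s^{-1}$. For every $\gamma$ satisfying \eqref{eq:argmin}, the feedback $K_{\gamma(x)}x$ exponentially stabilizes \eqref{eq:sys} with rate $\rho$. Along the closed loop, $W(x)=\min_sx^\top P_sx$ satisfies $W(x(k+1))\le\rho^2W(x(k))$.
\end{cor}

\begin{proof}
Apply Lemma~\ref{lem:lmi} and \eqref{eq:key}, noting that $W(x(k))=|z(k)|^2$.
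\end{proof}

\begin{rem}[Comparison with the Earlier Proof]
The first inequality in \eqref{eq:key} is the step that we share with \citet{AJPR14}, \citet{PAAJ19} and \citet{DAJJ23}. The last authors draw from it only the qualitative fact that $W$ decreases strictly. They then need two further implications, from strict decrease to asymptotic stability and from there, by homogeneity, to exponential stability. The closed loop may be discontinuous, and Example~1 below shows that the first implication then needs an additional argument. Reading $\rho$ off the finitely many edges, before the nonlinear selection enters, makes both implications unnecessary.

For the same reason, $\gamma$ need not make $\Phi$ piecewise linear, as required by \citet{DAJJ23}, nor be homogeneous of degree zero, as required by \citet{ADG25}. Example~2 shows that the former requirement can be impossible to meet.\hfill$\triangle$
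\end{rem}

\subsection{Piecewise Linear Feedback and LPV Systems}
Remark~3 of \citet{DAJJ23} asserts that the argmin feedback also stabilizes \eqref{eq:lpv}. This is false in general, as Example~3 will show. The same inequalities nevertheless provide another feedback, which stabilizes \eqref{eq:lpv} and always satisfies Definition~\ref{def:pwl}. The construction is the vertex interpolation of \citet{GC86} and \citet{Bla94}, applied to a polytope close to the convex hull of the node ellipsoids. For convex hulls of invariant ellipsoids, see also \citet{NOGH11}. We use one standard fact: the boundary of a convex polytope has a triangulation whose vertices are those of the polytope \citep{DRS10}.

\begin{prop}\label{prop:lpv}
Suppose that \eqref{eq:lyap} holds on a complete graph with $P_s\in\bS_+^{n\times n}$, and let $\rho$ be as in \eqref{eq:T}. For each $\lambda\in(\rho,1)$ there is a continuous piecewise linear feedback $\Psi:\R^n\to\R^m$ that exponentially stabilizes both \eqref{eq:sys} and \eqref{eq:lpv} with rate $\lambda$.
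\end{prop}

\begin{proof}
Fix $\theta\in(\rho/\lambda,1)$. By compactness there is a finite set $Y$ of unit vectors with $\max_{y\in Y}p^\top y\ge\theta$ for every unit vector $p$. By separation, $\co Y$ contains the ball of radius $\theta$ about the origin. Let $\Pi=\co\bigcup_sR_s^{-1}Y$ and $g(x)=\min\{t\ge0:x\in t\Pi\}$. The gauge $g$ is sublinear, lies between two positive multiples of $|x|$, and satisfies $g(x)\le|R_sx|/\theta$ for all $s$.

Write each vertex $v$ of $\Pi$ as $R_{a(v)}^{-1}y$, with $a(v)\in S$ and $y\in Y$. For each $i$, an edge $e=(a(v),b,i)$ gives
\[
g(F_{a(v),i}v)\le|T_ey|/\theta\le\lambda .
\]
Triangulate the boundary of $\Pi$ without new vertices. Since the origin is interior to $\Pi$, the cones over the maximal simplices have linearly independent generators, cover $\R^n$, and meet in common faces. Let $\Psi$ be linear on each of these cones, with $\Psi(v)=K_{a(v)}v$ at the vertices. This map is continuous and piecewise linear.

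Any $x$ can be written as $\sum_jt_jv_j$, where $t_j\ge0$ and the $v_j$ are the vertices of one boundary simplex. Then $g(x)=\sum_jt_j$, so
\begin{equation}\label{eq:gauge}
g\bigl(A_ix+B_i\Psi(x)\bigr)\le\sum_jt_j\,g(F_{a(v_j),i}v_j)\le\lambda g(x),\qquad\forall\,i\in\M .
\end{equation}
Since $g$ is convex, the same bound holds for convex combinations over $i$. Iterating it proves the claim for both systems.
\end{proof}

\subsection{Examples: Robust Case}

\subsubsection{Example 1}
Strict decrease and homogeneity do not imply convergence for piecewise linear maps. On $\R^2$ define $f(x_1,x_2)=(x_1,x_2/2)$ if $x_2\ne0$, and $f(x_1,0)=0$. This map satisfies Definition~\ref{def:pwl}, with the two half-planes $\pm x_2\ge0$ as cones, and $|f(x)|<|x|$ for all $x\ne0$. Yet the iterates of $(1,1)$ are $(1,2^{-k})$, which do not tend to the origin.

\subsubsection{Example 2}
It may happen that no argmin feedback satisfies Definition~\ref{def:pwl}. Take $n=3$, a complete graph on two nodes, $P_1=\diag(2,2,1)$, $P_2=\diag(1,1,2)$ and any $K_1\ne K_2$. Condition \eqref{eq:lyap} holds whenever the $A_i$ and $B_i$ are small enough. With $q(x)=x_1^2+x_2^2-x_3^2$, every argmin feedback equals $K_1x$ where $q<0$ and $K_2x$ where $q>0$.

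Suppose that cones as in Definition~\ref{def:pwl} exist. Those with nonempty interior still cover $\R^3$, because their union is closed and dense. Each of them lies in $\{q\ge0\}$ or in $\{q\le0\}$, because $K_1\ne K_2$. The cones of the first kind cover the closure of $\{q>0\}$, so one of them contains two distinct points of the circle $\{q=0,\ x_3=1\}$. The midpoint of these points has $q<0$, which contradicts convexity.

\subsubsection{Example 3}
The argmin feedback can destabilize \eqref{eq:lpv}. Take $n=M=2$, $m=1$, and the graph $\cH^1(2)$, whose edges are $(a,i,i)$ for $a,i\in\{1,2\}$. Let
\begin{gather*}
A_1=A_2=0,\qquad B_1=[1\;\;0]^\top,\qquad B_2=[0\;\;1]^\top,\\
P_1=\diag(1,16),\qquad P_2=\diag(16,1),\qquad K_1=[0\;\;3],\qquad K_2=[3\;\;0].
\end{gather*}
Here $R_iB_i=B_i$ and $\|K_aR_a^{-1}\|=3/4$, so $\rho=3/4$ and \eqref{eq:lyap} holds. If ties are resolved in favor of node~$1$, the feedback is piecewise linear on the four cones bounded by the lines $x_2=\pm x_1$.

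At a state $(t,t)$ both gains give $u=3t$. With the constant weights $w_1=w_2=1/2$, the closed loop of \eqref{eq:lpv} therefore has the unbounded solution $x(k)=(3/2)^k(1,1)$, for every choice of $\gamma$. The convexity step that ends the proof of Proposition~\ref{prop:lpv} is unavailable here, because the sublevel sets of $W$ are not convex.

\section{Mode-Dependent Case}\label{sec:md}
The proof of Proposition~\ref{prop:robust} sees the gains only through the matrices $F_{a,i}$, which already depend on the mode. Mode-dependent gains thus require no new argument.

\begin{prop}\label{prop:md}
Let $\cG=(S,E)$ be a complete graph on $\M$, deterministic or not. Let $P_s\in\bS_+^{n\times n}$ and $K_{s,i}\in\R^{m\times n}$, $s\in S$, $i\in\M$, satisfy
\begin{equation}\label{eq:lyapmd}
(A_i+B_iK_{a,i})^\top P_b(A_i+B_iK_{a,i})\prec P_a,\qquad\forall\,(a,b,i)\in E.
\end{equation}
For every $\gamma$ satisfying \eqref{eq:argmin}, the maps $\Phi_i(x)=K_{\gamma(x),i}\,x$ exponentially stabilize \eqref{eq:sys}.
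\end{prop}

\begin{proof}
Write $F_{a,i}=A_i+B_iK_{a,i}$. From its second sentence on, the proof of Proposition~\ref{prop:robust} applies word for word.
\end{proof}

In the rest of this section, $T_e$ and $\rho$ are given by \eqref{eq:T} with these matrices $F_{a,i}$.

\begin{cor}[LMI Design, Mode-Dependent Case]
On a complete graph, for example on $\cH^l(M)$, the substitution $\bar P_s=P_s^{-1}$, $\bar K_{s,i}=K_{s,i}P_s^{-1}$ is a bijection from the solutions of \eqref{eq:lyapmd} with $P_s\in\bS_+^{n\times n}$ onto the solutions, with $\bar P_s\in\bS^{n\times n}$, of
\[
\begin{bmatrix}\bar P_b&A_i\bar P_a+B_i\bar K_{a,i}\\ \star&\bar P_a\end{bmatrix}\succ0,\qquad\forall\,(a,b,i)\in E.
\]
For any such solution, the feedback of Proposition~\ref{prop:md} achieves the rate $\rho<1$, and $W(x)=\min_sx^\top P_sx$ satisfies $W(x(k+1))\le\rho^2W(x(k))$ along the closed loop.
\end{cor}

\begin{proof}
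The off-diagonal block is again $F_{a,i}\bar P_a$, so the proof of Lemma~\ref{lem:lmi} is unchanged. The last assertion follows from \eqref{eq:key}.
\end{proof}

\begin{rem}[Piecewise Linear Mode-Dependent Feedback]
Under the hypotheses of Proposition~\ref{prop:md}, one can repeat the construction of Proposition~\ref{prop:lpv} with the vertex values $\Psi_i(v)=K_{a(v),i}\,v$. Then \eqref{eq:gauge} holds with $\Psi_i$ in place of $\Psi$. Hence continuous piecewise linear maps $\Psi_1,\dots,\Psi_M$ stabilize \eqref{eq:sys} with any prescribed rate in $(\rho,1)$. We make no claim about \eqref{eq:lpv} in this case.\hfill$\triangle$
\end{rem}

\section{Conclusions}\label{sec:concl}
On a complete graph, the Lyapunov inequalities of \citet{DAJJ23} and their LMI forms both say that finitely many matrices have norm below one. Their robust and mode-dependent stabilization results for switched systems then reduce to the estimate \eqref{eq:key}, which holds for every argmin selection and gives the decay rate directly. For polytopic LPV systems the robust conditions remain sufficient, but the argmin feedback must in general be replaced, for instance by vertex interpolation.

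\end{document}
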